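# Audited Bit Centering: Low-Precision Training with Optimal High-Precision Work

Claude

*Autonomous unpublished manuscript*

**Abstract**

The HALP algorithm minimizes a strongly convex average of $N$ losses by pairing a low-precision accelerator with a high-precision host. Its guarantee requires the relative error $u$ of the accelerator to be $O(1/\kappa)$, where $\kappa$ is the condition number. We remove this requirement with *random audits*: the host redoes a small random sample of the accelerator's operations and scales up the discrepancies it finds. If $u\sqrt N$ is below an absolute constant, then for every $\kappa$ our algorithm halves the expected error with $O(N+N^{3/4}\sqrt{u\kappa})$ host work. Its accelerator work is within a factor $O(\log 2N)$ of the accelerated rate in exact arithmetic. In particular, HALP's host budget suffices with an error $\sqrt N$ times larger than HALP allows. The analysis covers biased rounding, underflow and overflow. We also prove a matching lower bound for all randomized black-box algorithms, which determines the optimal host work up to constants at every precision, sample size and condition number.

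**Keywords:** low-precision training, bit centering, variance reduction, acceleration, oracle complexity

## 1. Introduction

A mixed-precision training system has two resources. Low-precision arithmetic on an accelerator is plentiful, while high-precision arithmetic on its host is scarce. We ask how much of the scarce resource is needed to minimize
$$f(w)=\frac1N\sum_{i=1}^N f_i(w),\qquad w\in\mathbb R^d .$$

Aberger et al. (2019) gave one answer. Their *bit centering* technique stores an offset $o$ on the host and lets the accelerator work on a small displacement $x$. The accelerator can then evaluate $\nabla f_i(o+x)-\nabla f_i(o)$ with error about $uL\|x\|$, where $L$ is the smoothness constant and $u$ is proportional to the machine epsilon. Their algorithm, HALP, moves the offset once per epoch, at the cost of $N$ high-precision gradients.

Their main result (Theorem 10) says that an epoch of $O(\kappa/\gamma^2)$ low-precision steps contracts the expected objective gap by $\gamma+O(u\kappa/\gamma)$. The best factor this can give is of order $\sqrt{u\kappa}$, and it gives nothing once $u\kappa$ exceeds a constant.

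We show that this barrier comes from the way HALP spends its host budget. Rounding errors may all point in one direction, so they can accumulate linearly. If the host spends another $O(N)$ operations per epoch checking the accelerator at random times, the errors can be made to cancel. The contraction factor per centering then improves to $O(u\kappa/\sqrt N)$. With momentum across centerings, the method converges linearly at every condition number. The costs of halving the gap compare as follows, up to constants.

| | Precision required | Host work | Accelerator work |
|---|---|---|---|
| HALP | $u\lesssim 1/\kappa$ | $N$ | $\kappa$ |
| This paper | $u\lesssim 1/\sqrt N$ | $N+N^{3/4}\sqrt{u\kappa}$ | $(N+\sqrt{N\kappa})\log 2N$ |

The remaining condition $u\lesssim1/\sqrt N$ is intrinsic. Without it, we prove that even a free accelerator saves only a constant factor of host work in the worst case.

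The paper is organized as follows.

- In Section 3, we describe random audits and apply them to an average of gradients.
- In Section 4, we build an accelerated training algorithm from audited operations and state its convergence guarantee. None of its requirements on the number format involves $\kappa$.
- In Section 5, we show that its host work is optimal, and that full high-precision passes alone cannot match it.

## 2. Related work

The closest work is HALP (Aberger et al., 2019) and its fixed-point predecessor (De Sa et al., 2018), both built on SVRG (Johnson and Zhang, 2013). The same barrier appears in recent results. Dereziński et al. (2026) analyze plain and accelerated randomized Kaczmarz with iterative refinement. They assume that the unit roundoff times the squared Demmel condition number, which plays the role of our $\kappa$, is small. For linear systems, Carson and Higham (2017) extend the range of refinement by using a factorization as a preconditioner applied in higher precision. Training without high-precision weights has been analyzed by Nikdan et al. (2026), who obtain convergence to a noise floor.

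Removing bias by a rare, reweighted correction is a standard Monte Carlo idea (Rhee and Glynn, 2015), used in optimization by Asi et al. (2021). Paing and Jacot (2026) and Gupta and Li (2026) study optimization in which the accuracy of the oracle has a price. Our inner iteration is an accelerated SVRG step in the style of Allen-Zhu (2017) and Zhou et al. (2018), with the doubling epochs of Lan et al. (2019). Our outer iteration is an accelerated proximal point method (Güler, 1992), driven by an inequality in expectation as in Katyusha X (Allen-Zhu, 2018).

Rates of a similar form are known for distributed optimization when the losses have $\delta$-similar Hessians. Full participation takes order $\sqrt{\delta/\mu}$ rounds per halving (Arjevani and Shamir, 2015; Kovalev et al., 2022). Client sampling takes order $N+N^{3/4}\sqrt{\delta/\mu}$ messages, up to logarithms (Khaled and Jin, 2023; Lin et al., 2023). Those algorithms rely on Lipschitz differences between gradients and on accurately solved proximal steps. Here the losses need not be similar, rounding error is discontinuous, and the proximal steps are themselves computed in low precision.

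For finite sums in exact arithmetic, lower bounds were proved by Woodworth and Srebro (2016) and Hannah et al. (2018), and recently for individually smooth nonconvex losses by Peng et al. (2026). Lin et al. (2023) give one under average similarity. We need an instance with convex losses that stays hard when every individual Hessian is known to within $uL$. We obtain it by spreading the chain of Nesterov (2004) over a tree. The extension to arbitrary algorithms uses a rotation argument related to the block Krylov reduction of Chewi et al. (2023).

## 3. Random Audits

### 3.1 Notation

Norms are Euclidean, $w^*$ minimizes $f$, and $f^*=f(w^*)$. The letter $C$ and the $O(\cdot)$ notation hide only absolute constants.

The low-precision format has machine epsilon $\varepsilon_{\rm lo}$, underflow threshold $\eta_{\rm lo}$ and overflow threshold $M_{\rm lo}$. As in HALP, vectors carry an adjustable exponent bias $B$, which changes the thresholds to $\eta_B=2^B\eta_{\rm lo}$ and $M_B=2^BM_{\rm lo}$. Barring overflow, a conversion or an operation $\oplus,\ominus,\odot$ with exact result $y$ has error at most $\varepsilon_{\rm lo}|y|+\eta_B$. The rounding rule is otherwise arbitrary, but it has no advance knowledge of the algorithm's random choices.

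**Assumption 1** *Each $f_i$ is convex with $L$-Lipschitz gradient, and $f$ is $\mu$-strongly convex. We write $\kappa=L/\mu$.*

The analysis of HALP also uses convexity of the components, in its Lemma 11. We choose units so that $L=1$. After $L$ is rounded up to a power of two, this is only an exponent shift.

**Assumption 2** *Host arithmetic is exact.*

**Assumption 3** *There are $u\in[\varepsilon_{\rm lo},1]$ and $\Gamma\ge\sqrt d$ with the following property. Once the host has evaluated $\nabla f_i$ at an offset $o$, the accelerator can compute, for a low-precision vector $x$, an approximation $\tilde\Delta_i(x)$ of $\Delta_i(x)=\nabla f_i(o+x)-\nabla f_i(o)$. Barring overflow,*
$$\|\tilde\Delta_i(x)-\Delta_i(x)\|\le u\|x\|+\Gamma\eta_B .$$
*All intermediate values have magnitude at most $\Gamma(\|x\|+\eta_B)$.*

This combines Assumptions 8 and 9 of Aberger et al. (2019). In their notation, $u=\max\{\varepsilon_{\rm lo},(a_{\rm lo}\varepsilon_{\rm lo}+c_{\rm lo}\eta_{\rm lo})/L\}$. Like them, we need it wherever the algorithm calls the routine, although our offsets may leave the initial sublevel set. For linear regression it holds at all offsets with $u=O(d\,\varepsilon_{\rm lo})$.

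One unit of *host work* is one exact component gradient, with its associated precomputation, or one high-precision vector operation. One unit of *accelerator work* is one call to $\tilde\Delta_i$ or one low-precision vector operation. We do not charge for random sampling or for the data-independent parameter schedule.

### 3.2 Auditing one operation

Suppose we want a vector $\Phi$ and the accelerator produces $\tilde\Phi$. After $\tilde\Phi$ is computed, we toss a coin and return
$$\operatorname{audit}_p(\Phi)=\begin{cases}\tilde\Phi+(\Phi-\tilde\Phi)/p&\text{with probability }p\text{, computed by the host},\\ \tilde\Phi&\text{otherwise.}\end{cases}$$
Conditionally on everything before the toss,
$$\mathbf E\operatorname{audit}_p(\Phi)=\Phi,\qquad \mathbf E\|\operatorname{audit}_p(\Phi)-\Phi\|^2\le\|\tilde\Phi-\Phi\|^2/p. \tag{1}$$

Two conventions complete the definition. First, a vector produced by the host stays there, and the accelerator receives a rounded copy. The target $\Phi$ of a later operation is defined from the original, so the conversion error is audited too.

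Second, we fix a threshold $\rho$ and call a vector *large* if some entry exceeds $\rho$ in magnitude. Large vectors are not copied to the accelerator. An operation with a large input is done exactly by the host, so (1) holds with $\tilde\Phi=\Phi$. We will show that this is rare.

### 3.3 Case Study: Averaging Gradients

Variance reduction needs full gradients $\nabla f(o+w)=g+\frac1N\sum_i\Delta_i(w)$, where $g=\nabla f(o)$. In a naive sum, each addition has an error proportional to the whole running total, which is too large to audit cheaply. Compensated summation (Kahan, 1965) makes each local error proportional to the size of one term.

**Algorithm 1** $\mathrm{Average}(w,q)$

1. If $w$ is large, return $(\nabla f(o+w),0,0)$, computed by the host.
2. Set $H=g$ on the host and $\sigma=c=0$ on the accelerator.
3. For $i=1,\dots,N$:
   - Compute $y=(N^{-1}\odot\tilde\Delta_i(w))\ominus c$, then $\sigma'=\sigma\oplus y$, then $c'=(\sigma'\ominus\sigma)\ominus y$.
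   - With probability $q$, the host adds $e_i/q$ to $H$, where $e_i=\Delta_i(w)/N-(\sigma'-c')+(\sigma-c)$.
   - Set $(\sigma,c)=(\sigma',c')$.
   - If $i$ is a multiple of $\lfloor1/(100u)\rfloor$, *flush*: the host adds $\sigma-c$ to $H$, and $\sigma,c$ are reset to zero.
4. Return $(H,\sigma,c)$.

The output represents the exact vector $H+\sigma-c$. If there is no audit or flush, then $H$ is still $g$, which the accelerator already has, and the host does no work.

## 4. Learning Using Random Audits

### 4.1 One centering

A centering approximately minimizes $f(o+x)+\frac\lambda2\|x\|^2$. It has one parameter, $T\ge N$. Put $\beta=1/64$ and $A_0=2\beta$. For $s\ge1$, let $m_s=\min\{2^{s-1},2^{\lceil\log_2N\rceil}\}$, let $\theta_s>1$ solve $\beta m_s\theta_s(\theta_s-1)=A_{s-1}$, and set
$$A_s=\beta m_s\theta_s^2,\qquad a_s=\beta\theta_s,\qquad \tau_s=1/\theta_s .$$
Let $S$ be the first index with $A_S-A_0\ge T$, and define
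$$\Lambda=A_S-A_0,\qquad\lambda=\frac1\Lambda,\qquad p_s=\frac{Na_s}{\Lambda},\qquad q_s=\frac{m_sa_s}{\Lambda}.$$
Thus a step is audited with probability proportional to its step size.

**Algorithm 2** $\mathrm{Center}(o)$

1. On the host, compute $g=\nabla f(o)$ and prepare the routines $\tilde\Delta_i$. If $g=0$, return $(o,0)$.
2. Let $B$ be the largest integer with $\Gamma\eta_B\le u\|g\|/N$. Let $\rho$ be the power of two in $[\Lambda^2\|g\|,2\Lambda^2\|g\|)$. Set $w_0=z_{1,0}=0$.
3. For $s=1,\dots,S$, writing $w=w_{s-1}$ and $x_{s,t}=\tau_sz_{s,t}+(1-\tau_s)w$:
   - Set $(H,\sigma,c)=\mathrm{Average}(w,q_s)$.
   - For $t=0,\dots,m_s-1$, draw $i$ uniformly and compute, from the inputs $z_{s,t},w,H,\sigma,c$,
   $$z_{s,t+1}=\operatorname{audit}_{p_s}\Big(z_{s,t}-a_s\big[\Delta_i(x_{s,t})-\Delta_i(w)+\lambda x_{s,t}+H+\sigma-c\big]\Big).$$
   - Draw $j$ uniformly from $\{1,\dots,m_s\}$. Set $w_s=\operatorname{audit}_{p_s}(\tau_sz_{s,j}+(1-\tau_s)w)$ and $z_{s+1,0}=z_{s,m_s}$.
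4. Draw a pair $(s,t)$, $0\le t<m_s$, with probability $a_s/\Lambda$. On the host, form $\hat x=x_{s,t}$ and return $(o+w_S,\ z_{S,m_S}+\hat x)$.

The accelerator evaluates each audited expression as written, with rounded operations and with $\tilde\Delta_i$ in place of $\Delta_i$. The indices $j$ and $(s,t)$ can be drawn in advance, so only $O(1)$ iterates are stored.

### 4.2 Momentum across centerings

The second output of a centering serves as a descent direction for an outer accelerated method, which runs on the host.

**Algorithm 3** One stage of audited HALP

1. Given $y_0$ and $K$, set $b_0=y_0$.
2. For $k=1,\dots,K$, with $\gamma_k=2/(k+1)$, set
$$o_k=(1-\gamma_k)y_{k-1}+\gamma_kb_{k-1},\qquad (y_k,r_k)=\mathrm{Center}(o_k),\qquad b_k=b_{k-1}+\frac{r_k}{4\gamma_k}.$$
3. Return $y_K$.

To control underflow and overflow, we require
$$\min\{M_{\rm lo},1/\eta_{\rm lo}\}\ge(\Gamma/u)^4. \tag{2}$$
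This takes $\log_2\log_2(\Gamma/u)+O(1)$ exponent bits. Unlike the range conditions for HALP, it does not depend on $\mu$.

**Theorem 4** *There is an absolute constant $c_0\in(0,1/100]$ such that the following holds under Assumptions 1–3 and (2). If $N\le T\le c_0\sqrt N/u$, then Algorithm 3 never overflows, and*
$$\mathbf E[f(y_K)-f^*]\le\frac{16\kappa}{T(K+1)^2}\,\big(f(y_0)-f^*\big).$$
*Its expected host work is $O(KN)$, and its accelerator work is $O\big(K(N\log 2N+\sqrt{NT})\big)$.*

All proofs are in the appendix. Taking $K=1$ and the largest $T$ gives the contraction factor $O(u\kappa/\sqrt N)$ for $O(N)$ host work. Taking a larger $K$ handles any condition number.

**Corollary 5** *Suppose Assumptions 1–3 and (2) hold and $u\sqrt N\le c_0$. For $\epsilon\le1/2$, repeating Algorithm 3 reduces the expected gap to $\epsilon$ times its initial value with expected host work*
$$O\big((N+N^{3/4}\sqrt{u\kappa})\log(1/\epsilon)\big)$$
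*and accelerator work $O\big((N+\sqrt{N\kappa})\log(2N)\log(1/\epsilon)\big)$.*

Consider $\kappa\ge N$, the regime in which HALP's inner loop accounts for most of its work. HALP needs $\log_2(1/u)\ge\log_2\kappa+O(1)$. Corollary 5 achieves the same order of host work with
$$\log_2(1/u)=\log_2\kappa-\tfrac12\log_2N+O(1).$$
At a fixed condition number, each quadrupling of the training set saves one mantissa bit.

## 5. The Optimal Amount of High-Precision Work

A *black-box algorithm* learns about the losses in two ways. A host call at $(i,o)$ returns $f_i(o)$ and $\nabla f_i(o)$ and costs one unit. An accelerator call returns $\tilde\Delta_i(x)$ from some routine satisfying Assumption 3. For the lower bound, accelerator calls are free and allowed at every offset. The algorithm may also use randomness and unlimited exact computation. Define
$$\chi=\frac\kappa N\min\{1,u\sqrt N\},\qquad \mathcal H=N+\frac{N\log(1/\epsilon)}{\log(1+\chi^{-1/2})}.$$

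**Theorem 6** *Let $N\ge1$, $\kappa\ge2$, $u\in[\varepsilon_{\rm lo},1]$ and $0<\epsilon\le1/64$. Consider the task of finding $\hat w$ with $\mathbf E[f(\hat w)-f^*]\le\epsilon(f(0)-f^*)$.*

*(i) Under Assumptions 1–3 and (2), expected host work $O(\mathcal H)$ suffices.*

*(ii) In a sufficiently large dimension, every black-box algorithm that solves the task for all instances satisfying Assumptions 1–3 makes $\Omega(\mathcal H)$ host calls in expectation on some instance with quadratic losses.*

When $\chi\ge1$, the optimal host work is therefore
$$\Theta\Big(\min\big\{\sqrt{N\kappa},\ N^{3/4}\sqrt{u\kappa}\big\}\log(1/\epsilon)\Big).$$
For $\kappa\gg N$ there are two thresholds. The accelerator starts to help at $u\asymp1/\sqrt N$, and a constant number of host passes per halving becomes possible at $u\asymp\sqrt N/\kappa$.

The theorem also shows that the host must do something other than full passes. Take the hard instance for a single loss and repeat that loss $N$ times. A full pass then reveals the same information as one host call. So for $u\kappa\ge1$, a method whose host calls all come in full passes at a common offset needs $\Omega(N\sqrt{u\kappa}\log(1/\epsilon))$ host work. Audits improve on every such method by a factor of order $N^{1/4}$ when $\sqrt N/\kappa\le u\le c_0/\sqrt N$.

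Part (ii) concerns the worst-case error model in which HALP is analyzed. It does not restrict methods that assume unbiased rounding or that rewrite the gradient routine. Its hard instance has very large dimension.

## 6. Conclusion

Random audits let a low-precision inner loop converge linearly at any condition number. They do so with the least possible order of high-precision work and with nearly the accelerated amount of total work. Our results are theoretical: we have not optimized the constants or run experiments. We leave open whether the factor $\log 2N$ in the accelerator work can be removed.

## Appendix A. Proofs

We first record properties of the schedule. By definition,
$$A_s=\frac{m_sa_s}{\tau_s}=\frac{m_sa_s^2}{\beta},\qquad A_{s-1}=(1-\tau_s)A_s,\qquad \sum_{s=1}^Sm_sa_s=\Lambda. \tag{3}$$
We have $\theta_s=2$ for $s=1$ and as long as $m_s$ doubles. Afterwards $\theta_s(\theta_s-1)=\theta_{s-1}^2$, so $\theta_s\ge\theta_{s-1}+\frac12$. Hence $\tau_s\le\frac12$, $A_s\le2A_{s-1}$, and
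$$T\le\Lambda\le3T,\qquad \tfrac1{32}\le a_s\le\sqrt\Lambda,\qquad S=O\big(\log2N+\sqrt{\Lambda/N}\big).$$
Also $m_S\ge N$, since otherwise $A_S=4\beta m_S<N$. So $\Lambda\ge m_Sa_S\ge Na_s$, which gives $p_s\le1$. By (3), $\sum_sq_s=1$.

The hypothesis $N\le T\le c_0\sqrt N/u$ gives
$$u\sqrt N\le c_0,\qquad \Lambda\le\frac{3c_0^2}{u^2},\qquad \nu:=\frac{u^2\Lambda^2}{N}\le9c_0^2. \tag{4}$$
In the lemmas, the constants $C$ do not depend on $c_0$, which is chosen sufficiently small at the end.

**Lemma 7** *Under the hypotheses of Theorem 4, Algorithm 2 does not overflow, and the following hold.*

*(a) Let $Y$ be $\|g\|$ plus the sum of the norms of the inputs of an audited operation. Then $\|\tilde\Phi-\Phi\|\le Cua_sY$ for the update of $z$, and $\|\tilde\Phi-\Phi\|\le CuY$ for the update of $w$.*

*(b) The output of $\mathrm{Average}(w,q)$ satisfies $\|\sigma\|+\|c\|\le C(\|w\|+\|g\|)$. Conditionally on the history before the call, $\zeta=H+\sigma-c-\nabla f(o+w)$ satisfies*
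$$\mathbf E\zeta=0,\qquad \mathbf E\|\zeta\|^2\le\frac{Cu^2(\|w\|^2+\|g\|^2)}{Nq}.$$

**Proof** If an input is large, the computation is exact, so assume that none is. The scalars $a_s,\tau_s,1-\tau_s,\lambda,1/N$ lie in $[1/(64\Lambda),\Lambda]\subseteq[u^2,u^{-2}]$. By (2), they are stored without exponent bias with relative error at most $2u$. By the choice of $B$, the underflow term of any vector operation or call to $\tilde\Delta_i$ has norm at most $u\|g\|/N$.

(a) The point $x_{s,t}$ and the bracket in the update of $z$ are computed by a fixed number of primitives. These are conversions, additions, subtractions, multiplications by scalars at most one, and evaluations of $\Delta_i$. Each exact primitive vanishes at zero and is 1-Lipschitz in each operand. Each computed primitive has error at most $Cu$ times the sum of $\|g\|$ and its operands' norms. By induction along the computation, all these values have norm at most $CY$ and error at most $CuY$. Multiplying by $a_s\ge1/32$ and subtracting from $z_{s,t}$ gives error at most $Cua_sY$.

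(b) Let $\delta_i=N^{-1}\odot\tilde\Delta_i(w)$. For $X=C(\|w\|+\|g\|)/N$ with a suitable $C$, we have $\|\delta_i\|\le X$ and $\|\delta_i-\Delta_i(w)/N\|\le uX$. An addition or subtraction with exact result $v$ has error at most $u(\|v\|+X)$.

We claim that $\|\sigma\|\le4jX$ and $\|c\|\le X$ after $j$ terms have been added since the last reset. This is true for $j=0$. For the next term, write the four rounding errors as $n_1,\dots,n_4$:
$$y=\delta_i-c+n_1,\quad \sigma'=\sigma+y+n_2,\quad \sigma'\ominus\sigma=y+n_2+n_3,\quad c'=n_2+n_3+n_4 .$$
Since $(j+1)u\le1/100$, we obtain in turn
$$\|n_1\|\le3uX,\quad\|y\|\le3X,\quad\|n_2\|\le4(j+1)uX\le X/25,\quad\|n_3\|\le5uX,\quad\|n_4\|\le2uX.$$
These bounds prove the claim for $j+1$.

The error $n_2$ cancels in
$$(\sigma'-c')-(\sigma-c)=\delta_i+n_1-n_3-n_4,$$
so $\|e_i\|\le11uX$. Flushes leave $H+\sigma-c$ unchanged. If $I_i$ indicates that term $i$ was audited, it follows that $\zeta=\sum_i(I_i/q-1)e_i$. Each $e_i$ is determined before its coin is tossed, so these terms are martingale differences. Thus $\mathbf E\zeta=0$ and $\mathbf E\|\zeta\|^2\le121Nu^2X^2/q$.

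Finally, inputs that are not large have norm at most $\sqrt d\rho$. Applied operation by operation, the bounds above and Assumption 3 show that every value on the accelerator has magnitude at most
$$C\Gamma\sqrt\Lambda\sqrt d\,\rho\le C\Gamma^2\Lambda^{5/2}\|g\|.$$
By (2) and the maximality of $B$, we have $M_B\ge\Gamma^7u^{-7}\|g\|/(2N)$. Since $N\Lambda^{5/2}\le\Lambda^{7/2}\le(3c_0^2)^{7/2}u^{-7}$, there is no overflow when $c_0$ is small. ∎

From now on, let $F_i(x)=f_i(o+x)+\frac\lambda2\|x\|^2$, let $F$ be their average, and let $G=F-\min F$. The next lemma is the usual accelerated SVRG estimate with two error terms added.

**Lemma 8** *Let $0\le\lambda\le1$, $0<\tau\le\frac12$ and $a\tau=\beta$. Fix $z,w,\zeta,v$, and put $x=\tau z+(1-\tau)w$. Let*
$$z'=z-a\big[\nabla F_i(x)-\nabla F_i(w)+\nabla F(w)+\zeta\big]+\xi,\qquad x'=\tau z'+(1-\tau)w,$$
*where $i$ is uniform and $\mathbf E[\xi\mid i]=0$. Then*
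$$\begin{aligned}&\mathbf E\Big[\frac a\tau G(x')+\frac12\|z'-v\|^2\Big]+\frac{a\lambda}2\|x-v\|^2\\&\qquad\le\frac{a(1-\tau)}\tau G(w)+aG(v)+\frac12\|z-v\|^2+\mathbf E\|\xi\|^2+a\,\mathbf E\langle\zeta,v-z'\rangle .\end{aligned}$$

**Proof** Let $\tilde G=G+\langle\zeta,\cdot\rangle$, $h=\nabla\tilde G(x)$ and $D=F(w)-F(x)-\langle\nabla F(x),w-x\rangle$. Each $F_i$ is convex and 2-smooth, so $\mathbf E\|\nabla F_i(x)-\nabla F_i(w)\|^2\le4D$. Hence $z'=z-ah+\omega$, where
$$\mathbf E\omega=0,\qquad \mathbf E\|\omega\|^2\le4a^2D+\mathbf E\|\xi\|^2 .$$
Smoothness and $x'-x=\tau(z'-z)$ give
$$\frac a\tau\mathbf E\tilde G(x')\le\frac a\tau\tilde G(x)-a^2\|h\|^2+\beta\big(a^2\|h\|^2+\mathbf E\|\omega\|^2\big).$$
Add the expansion of $\frac12\mathbf E\|z'-v\|^2$ and use $\beta\le\frac12$:
$$\mathbf E\Big[\frac a\tau\tilde G(x')+\frac12\|z'-v\|^2\Big]\le\frac a\tau\tilde G(x)+\frac12\|z-v\|^2+a\langle h,v-z\rangle+\mathbf E\|\omega\|^2 .$$
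Since $v-z=(v-x)+\frac{1-\tau}\tau(w-x)$ and $\tilde G$ is $\lambda$-strongly convex,
$$\langle h,v-z\rangle\le\tilde G(v)-\tilde G(x)-\frac\lambda2\|x-v\|^2+\frac{1-\tau}\tau\big(\tilde G(w)-\tilde G(x)-D\big).$$
On substitution, the terms in $\tilde G(x)$ cancel. The coefficient of $D\ge0$ is $\frac a\tau(4\beta-1+\tau)\le0$. The linear parts of $\tilde G$, collected on the right, sum to $a\,\mathbf E\langle\zeta,v-z'\rangle$. ∎

The main lemma says that a centering satisfies a proximal inequality with no additive error.

**Lemma 9** *Under the hypotheses of Theorem 4, the output $(y,r)$ of $\mathrm{Center}(o)$ satisfies, for every fixed $v$,*
$$\Lambda\,\mathbf E[f(y)-f(o+v)]\le2\|v\|^2-2\,\mathbf E\|v-r/4\|^2 .$$
*The call takes $O(N)$ expected host work and $O(NS)$ accelerator work.*

**Proof** The case $g=0$ is immediate. Otherwise, let $x^\dagger$ minimize $F$ and put $R=\|x^\dagger\|$. Since $F$ is 2-smooth and $\lambda$-strongly convex,
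$$\|g\|/2\le R\le\Lambda\|g\|,\qquad G(0)\le R^2 .$$
Let $Z^2$ be the maximum of $R^2$, all $\mathbf E\|z_{s,t}\|^2$ and all $\mathbf E\|w_s\|^2$. It is finite, because there are finitely many operations and each output is bounded by a deterministic multiple of $\|g\|$ plus its input norms.

*Step 1: the noise in one epoch.* Fix $s$ and drop it from the notation where possible. Let $\zeta$ be the error of Average. Let $\xi_t$ be the error of the audited update producing $z_{t+1}$, and let $\xi'$ be that of the update producing $w_s$.

By Lemma 7(b), $\mathbf E\|\zeta\|^2\le Cu^2Z^2/(Nq_s)$. This is at most $CZ^2$, by (4) and $q_s\ge1/(32\Lambda)$. Since $H=\nabla f(o+w)+\zeta-\sigma+c$, every input of every operation has second moment at most $CZ^2$. Lemma 7(a) and (1) now give
$$\mathbf E\|\xi_t\|^2\le Cu^2a^2Z^2/p_s,\qquad \mathbf E\|\xi'\|^2\le Cu^2Z^2/p_s .$$
Substitute the definitions of $p_s,q_s$ and use (3). For $V_s=C\nu q_sZ^2$ with a suitable $C$,
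$$m\,\mathbf E\|\xi_t\|^2\le V_s,\qquad (ma)^2\,\mathbf E\|\zeta\|^2\le V_s,\qquad A_s\,\mathbf E\|\xi'\|^2\le V_s. \tag{5}$$

*Step 2: the shared error.* The update of $z$ has the form in Lemma 8. However, the same $\zeta$ is used throughout the epoch, so it is correlated with the iterates. Let $\bar z_t$ be the iterates with the same starting state and sample indices but with $\zeta=\xi_t=0$. Given the starting state, they are independent of $\zeta$. Hence $\mathbf E\langle\zeta,v-\bar z_t\rangle=0$.

The map $z\mapsto z-a\nabla F_i(\tau z+(1-\tau)w)$ is a unit gradient step on a convex $2\beta$-smooth function, so it is nonexpansive. Put $d_t=(\mathbf E\|z_t-\bar z_t\|^2)^{1/2}$. The error $\xi_t$ has mean zero given the past and the current index. By (5) and Minkowski's inequality,
$$d_{t+1}^2\le\big(d_t+\sqrt{V_s}/m\big)^2+V_s/m .$$
Induction gives $d_t\le(t/m+\sqrt{t/m})\sqrt{V_s}\le2\sqrt{V_s}$. By Cauchy–Schwarz,
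$$a\,|\mathbf E\langle\zeta,v-z_{t+1}\rangle|=a\,|\mathbf E\langle\zeta,\bar z_{t+1}-z_{t+1}\rangle|\le2V_s/m .$$

*Step 3: telescoping.* Smoothness and the unbiasedness of $\xi'$ give
$$\mathbf EG(w_s)\le\frac1m\sum_{t=1}^m\mathbf EG(x_t)+\mathbf E\|\xi'\|^2 .$$
Sum Lemma 8 over the epoch, and use (3), (5) and Step 2:
$$\begin{aligned}&A_s\mathbf EG(w_s)+\tfrac12\mathbf E\|z_{s,m_s}-v\|^2+\frac{a_s\lambda}2\sum_{t<m_s}\mathbf E\|x_{s,t}-v\|^2\\&\qquad\le A_{s-1}\mathbf EG(w_{s-1})+\tfrac12\mathbf E\|z_{s,0}-v\|^2+m_sa_sG(v)+4V_s .\end{aligned} \tag{6}$$
Because $G\ge0$, summing only the first $t$ steps shows that the right side of (6) also bounds $\frac12\mathbf E\|z_{s,t}-v\|^2$.

*Step 4: bounding $Z$.* Take $v=x^\dagger$, so that $G(v)=0$, and telescope. For all $s,t$,
$$\tfrac12\mathbf E\|z_{s,t}-x^\dagger\|^2\le R^2/32+R^2/2+C\nu Z^2 .$$
Thus $\mathbf E\|z_{s,t}\|^2\le5R^2+C\nu Z^2$. Convexity of the squared norm and (5) give
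$$\mathbf E\|w_s\|^2\le\max\Big\{\mathbf E\|w_{s-1}\|^2,\ \max_t\mathbf E\|z_{s,t}\|^2\Big\}+V_s/A_0 .$$
Since $\sum_sV_s=C\nu Z^2$, we conclude that $Z^2\le5R^2+C\nu Z^2$. By (4), a small enough $c_0$ ensures both $Z^2\le10R^2$ and $4\sum_sV_s\le R^2/32$.

*Step 5: absorbing the error.* Write $z=z_{S,m_S}$. Sum (6) over all epochs, and use $A_S\ge\Lambda$, $A_0G(0)\le R^2/32$ and the distribution of $\hat x$. For every $v$,
$$\Lambda\,\mathbf E[F(w_S)-F(v)]+\tfrac12\mathbf E\|z-v\|^2+\tfrac12\mathbf E\|\hat x-v\|^2\le\tfrac12\|v\|^2+\frac{R^2}{16}. \tag{7}$$
The function $\Lambda F$ is 1-strongly convex. So at $v=x^\dagger$, (7) implies
$$\mathbf E\big[\|w_S-x^\dagger\|^2+\|z-x^\dagger\|^2+\|\hat x-x^\dagger\|^2\big]\le\tfrac98R^2 .$$
Let $\Sigma=\mathbf E[\|w_S\|^2+\|z\|^2+\|\hat x\|^2]$. The triangle inequality in $L^2$ gives $\sqrt\Sigma\ge(\sqrt3-\sqrt{9/8})R\ge R/2$. Therefore $R^2/16\le\Sigma/4$.

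Now expand (7) for general $v$, using $\Lambda F(x)=\Lambda f(o+x)+\frac12\|x\|^2$ and $r=z+\hat x$:
$$\Lambda\,\mathbf E[f(y)-f(o+v)]\le\mathbf E\langle r,v\rangle-\frac\Sigma4\le\mathbf E\Big[\langle r,v\rangle-\frac{\|r\|^2}8\Big].$$
This is the claimed inequality.

*Step 6: work.* Each epoch takes $O(N)$ accelerator work. The host has four tasks.

- Initialization and output cost $O(N)$.
- Audits cost $O(1)$ each, and their expected number is at most $\sum_s\big((m_s+1)p_s+Nq_s\big)\le3N$.
- There are $O(SNu)$ flushes. This is $O(N)$, because $u\sqrt N\le1$ and $u\sqrt\Lambda\le1$.
- Operations with large inputs are done exactly. Each input has second moment at most $CR^2$, and $\rho\ge\Lambda R$. By Markov's inequality, it is large with probability at most $C/\Lambda^2$. The expected cost is $O(NS/\Lambda^2)=O(N)$. ∎

**Proof of Theorem 4** Condition on the history before centering $k$, and apply Lemma 9 with $v=\gamma_k(w^*-b_{k-1})$. Then $o_k+v=(1-\gamma_k)y_{k-1}+\gamma_kw^*$ and $v-r_k/4=\gamma_k(w^*-b_k)$. Using convexity, dividing by $\gamma_k^2$ and taking full expectations, we get
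$$\frac\Lambda{\gamma_k^2}\mathbf E[f(y_k)-f^*]+2\mathbf E\|b_k-w^*\|^2\le\frac{\Lambda(1-\gamma_k)}{\gamma_k^2}\mathbf E[f(y_{k-1})-f^*]+2\mathbf E\|b_{k-1}-w^*\|^2 .$$
We have $\gamma_1=1$ and $(1-\gamma_k)/\gamma_k^2\le1/\gamma_{k-1}^2$ for $k\ge2$. Telescoping gives
$$\mathbf E[f(y_K)-f^*]\le\frac{8\|y_0-w^*\|^2}{\Lambda(K+1)^2}.$$
Now use $\Lambda\ge T$ and $\|y_0-w^*\|^2\le2\kappa(f(y_0)-f^*)$. The statements about overflow and work follow from Lemmas 7 and 9. ∎

**Proof of Corollary 5** Take $T=\min\{c_0\sqrt N/u,\max(N,\kappa)\}$ and $K=\lceil\sqrt{32\kappa/T}\rceil$. Each stage halves the expected gap. Moreover, $KN=O(N+N^{3/4}\sqrt{u\kappa})$ and $KN\le K\sqrt{NT}=O(N+\sqrt{N\kappa})$. Run $\lceil\log_2(1/\epsilon)\rceil$ stages. ∎

**Proof of Theorem 6(i)** We show two facts. First, $O(N(1+\sqrt\chi))$ host work halves the expected gap. Second, if $\chi$ is below a small absolute constant, then $O(N)$ host work contracts it by $\chi^{1/4}$. Repeating the second procedure when it applies, and the first otherwise, costs $O(\mathcal H)$.

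If $u\sqrt N\le c_0$, both facts follow from Theorem 4 with $T=c_0\sqrt N/u$, since then $\kappa/T=\chi/c_0$.

If $u\sqrt N>c_0$, then $\kappa/N\le\chi/c_0$, and known methods running on the host alone suffice. For the first fact, run the epochs of Algorithm 2 exactly, with $\lambda=0$, $m_s=N$ and $A_0=2\beta N$. Telescoping Lemma 8 with $v=w^*-o$ gives
$$A_S\,\mathbf E[f(o+w_S)-f^*]\le(A_0+\kappa)(f(o)-f^*),\qquad A_S\ge\beta NS^2/4 .$$
So $O(1+\sqrt{\kappa/N})$ epochs halve the gap.

For the second fact, we use Theorem 1 of Johnson and Zhang (2013). For $0<\gamma<1$, it shows that an SVRG epoch with step size $\gamma/(4(1+\gamma))$ and at least $8\kappa(1+\gamma)/\gamma^2$ steps contracts the expected gap by $\gamma$. Following Hannah et al. (2018), take $N$ steps. Then $\gamma=4\sqrt{\kappa/N}$ is allowed, and this is at most $\chi^{1/4}$ for small $\chi$. ∎

**Proof of Theorem 6(ii)** The notation in this proof is independent of the schedule above. Put $\mu=1/\kappa$ and $\alpha=\frac18\min\{1,u\sqrt N\}$. Define $q\in(0,1)$, $b$, $J$ and $n$ by
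$$\frac{(1-q)^2}q=\frac{\mu N}\alpha=\frac8\chi,\qquad b=\frac{\alpha(1-q)}q,\qquad J=\Big\lceil\frac{\log(1/(32\epsilon))}{2\log(1/q)}\Big\rceil,\qquad n=\Big\lfloor\frac{NJ}{2e}\Big\rfloor .$$
Choose $D>J$ with $q^{2(D-J+1)}\le\frac12$.

*Step 1: a quadratic on words.* Let $W$ be the set of words of length $1,\dots,D$ over the alphabet $\{1,\dots,N\}$. Write $\omega i$ for $\omega$ followed by $i$, and $(i)$ for a one-letter word. For $x\in\mathbb R^W$, define
$$\phi_i(x)=\frac\alpha2\sum_{|\omega|<D}\Big(x_{\omega i}-\frac{x_\omega}{\sqrt N}\Big)^2+\frac{\alpha(1-q)}{2N}\sum_{|\omega|=D}x_\omega^2+\frac\mu2\|x\|^2-b\,x_{(i)} .$$
Let $P_i$ project onto the words of length at least two that end in $i$, and let $P_0$ project onto the one-letter words. The Hessian of $\phi_i$ is
$$Q_i=\mu I+\alpha P_i+E_i .$$
Here $E_i$ is $-\frac\alpha{\sqrt N}(S_i+S_i^T)$ plus a diagonal matrix with entries in $[0,\alpha/N]$, and $S_i$ is the partial isometry that appends $i$. Therefore
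$$\|E_i\|\le3\alpha/\sqrt N\le3u/8,\qquad \mu I\preceq Q_i\preceq(\mu+4\alpha)I\preceq I .$$

The average $\phi$ of the $\phi_i$ is minimized at $x^*_\omega=(q/\sqrt N)^{|\omega|-1}$. Indeed, each partial derivative there equals
$$\Big(\frac\alpha N\big[(1-1/q)+(1-q)\big]+\mu\Big)x^*_\omega=0 .$$
The first term in the bracket comes from the parent of $\omega$, or from the linear term if $|\omega|=1$. The second comes from its children, or from the boundary term if $|\omega|=D$. The initial gap is
$$\Delta_0=\phi(0)-\phi(x^*)=\frac b2=\frac{\mu N}{2(1-q)} .$$

*Step 2: counting subsequences.* For indices $i_1,\dots,i_n$, let $\Omega_t\subseteq W$ consist of the words that are subsequences of $i_1\cdots i_t$, with $\Omega_0=\emptyset$. The gradient of $\phi_i$ can enlarge a support only by appending $i$, deleting a final $i$, or adding $(i)$. So if $y$ is supported on $\Omega_{t-1}$, then $\nabla\phi_{i_t}(y)$ is supported on $\Omega_t$.

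For $j\ge J$, the set $\Omega_n$ contains at most $\binom nj\le(en/j)^j\le N^j/2$ words of length $j$. Thus, whatever the indices are, every $y$ supported on $\Omega_n$ satisfies
$$\frac\mu2\|y-x^*\|^2\ge\frac{\mu N}4\sum_{j=J}^Dq^{2(j-1)}\ge\frac{q^{2(J-1)}}8\,\Delta_0 . \tag{8}$$

*Step 3: hiding the coordinates.* Let $m=4|W|(n+1)$. We work in the space $\mathbb R^{W\times m}$ with the Frobenius norm, and set
$$\Phi_i(X)=\tfrac12\operatorname{tr}(X^TQ_iX)-b\,X_{(i),1}.$$
The average has minimizer $X^*=x^*e_1^T$ and initial gap $\Delta_0$.

The space is the orthogonal sum of the blocks $\mathcal B_j=\{P_jX\}$ for $0\le j\le N$. Let $U$ act on each block by an independent Haar-distributed orthogonal map, and define $f_i(X)=\Phi_i(U(X))$. These losses satisfy Assumption 1. Since $U$ commutes with each $P_j$,
$$\nabla f_i(o+X)-\nabla f_i(o)=(\mu I+\alpha P_i)X+U^{-1}\big(E_iU(X)\big).$$
Let the accelerator return $(\mu I+\alpha P_i)X$, rounded to low precision. As $\mu+\alpha\le5/8$, its error is at most $(3u/8+5\varepsilon_{\rm lo}/8)\|X\|+\sqrt d\,\eta_B$. So Assumption 3 holds. These answers do not depend on $U$, and the algorithm can simulate them itself.

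*Step 4: arbitrary host calls.* Fix the algorithm's random seed. If it attempts more than $n$ host calls, stop it and output zero. If it makes fewer, add dummy calls.

We generate $U$ as the algorithm runs. In each block, we maintain a subspace $K_j$ on which $U$ has been revealed. By invariance of Haar measure, the unrevealed part is conditionally a uniform isometry from $\mathcal B_j\cap K_j^\perp$ onto $\mathcal B_j\cap U(K_j)^\perp$. This remains true after revealing the image or preimage of any vector determined by the past.

Draw independent standard Gaussian matrices $G_1,\dots,G_{n+1}\in\mathbb R^{W\times m}$. Handle the call $(i_t,X_t)$ in two phases.

- *Forward phase.* In each block, reveal the image of the component of $P_jX_t$ orthogonal to $K_j$, if that component is nonzero, and add the component to $K_j$. The image must have a uniform direction in $\mathcal B_j\cap U(K_j)^\perp$. We use the direction of the projection of $P_jG_t$ onto that space.
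- *Backward phase.* Now $Y_t=\nabla\Phi_{i_t}(U(X_t))$ is determined. Using fresh randomness, reveal each $U^{-1}(P_jY_t)$ and add it to $K_j$.

This determines the answer, namely $\Phi_{i_t}(U(X_t))$ and $U^{-1}(Y_t)$, with the correct distribution. For the output $\hat X$, perform one more forward phase with $G_{n+1}$.

Let $\psi$ be the projection of $e_1\in\mathbb R^m$ onto the common kernel of $G_1,\dots,G_{n+1}$. This kernel is a uniformly random subspace of dimension $3m/4$, so $\mathbf E\|\psi\|^2=3/4$. Define the linear spaces
$$\mathcal M_t=\{ye_1^T+Y:\ \operatorname{supp}y\subseteq\Omega_t,\ Y\psi=0\}.$$
Each is invariant under every $P_j$ and contains all the Gaussian matrices.

We claim that $U(K_j)\subseteq\mathcal M_t$ after $t$ calls. This holds initially. The forward phase of call $t$ adds the direction of $P_jG_t$ minus an element of $U(K_j)$, which lies in $\mathcal M_{t-1}$. Hence $U(X_t)=ye_1^T+Y\in\mathcal M_{t-1}$. By Step 2,
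$$Y_t=\nabla\phi_{i_t}(y)e_1^T+Q_{i_t}Y\in\mathcal M_t .$$
The backward phase adds only the vectors $P_jY_t$ to the images, which proves the claim.

The last forward phase therefore gives $U(\hat X)=ye_1^T+Y\in\mathcal M_n$. Since $e_1^T\psi=\|\psi\|^2$, we have $(U(\hat X)-X^*)\psi=\|\psi\|^2(y-x^*)$. It follows that $\|U(\hat X)-X^*\|\ge\|\psi\|\,\|y-x^*\|$. Strong convexity and (8) yield
$$f(\hat X)-f^*\ge\|\psi\|^2\,\frac{q^{2(J-1)}}8\,\Delta_0 . \tag{9}$$

*Step 5: conclusion.* Suppose the original algorithm makes at most $NJ/(4e)$ host calls in expectation on every instance. Average over its seed and over $U$. By Markov's inequality, the event $\mathcal E$ that it makes at most $n$ calls has probability at least $1/2$. Since $\|\psi\|\le1$,
$$\mathbf E[\|\psi\|^2\mathbf 1_{\mathcal E}]\ge\tfrac12-\tfrac14=\tfrac14 .$$
On $\mathcal E$, truncation does not change the output. By (9) and the choice of $J$, the expected gap is at least $q^{2(J-1)}\Delta_0/32>\epsilon\Delta_0$, a contradiction.

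So some instance requires more than $NJ/(4e)$ host calls in expectation. Finally, $q^{-1/2}-q^{1/2}=\sqrt{8/\chi}$ implies $q^{-1/2}\le(1+\chi^{-1/2})^3$. Also $\log(1/(32\epsilon))\ge\frac16\log(1/\epsilon)$ for $\epsilon\le1/64$. Hence
$$J\ge\max\Big\{1,\ \frac{\log(1/\epsilon)}{72\log(1+\chi^{-1/2})}\Big\},$$
and $NJ=\Omega(\mathcal H)$. ∎

## References

C. R. Aberger, C. De Sa, M. Leszczynski, A. Marzoev, K. Olukotun, C. Ré, and J. Zhang. High-accuracy low-precision training. Manuscript, 2019.

Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. In *STOC*, 2017.

Z. Allen-Zhu. Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization. In *ICML*, 2018.

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. In *NeurIPS*, 2015.

H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. Stochastic bias-reduced gradient methods. arXiv:2106.09481, 2021.

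E. Carson and N. J. Higham. A new analysis of iterative refinement and its application to accurate solution of ill-conditioned sparse linear systems. *SIAM Journal on Scientific Computing*, 39(6), 2017.

S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. In *FOCS*, 2023.

C. De Sa, M. Leszczynski, J. Zhang, A. Marzoev, C. R. Aberger, K. Olukotun, and C. Ré. High-accuracy low-precision training. arXiv:1803.03383, 2018.

M. Dereziński, E. N. Epperly, D. Needell, and A. Xue. Numerical instabilities in the Kaczmarz method and stabilization by iterative refinement. arXiv:2605.17185, 2026.

O. Güler. New proximal point algorithms for convex minimization. *SIAM Journal on Optimization*, 2(4), 1992.

S. Gupta and T. Li. When is a better LLM worth paying for? Stochastic optimization with switching mixed-fidelity oracles. arXiv:2610.21139, 2026.

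R. Hannah, Y. Liu, D. O'Connor, and W. Yin. Breaking the span assumption yields fast finite-sum minimization. In *NeurIPS*, 2018.

R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In *NeurIPS*, 2013.

W. Kahan. Further remarks on reducing truncation errors. *Communications of the ACM*, 8(1), 1965.

A. Khaled and C. Jin. Faster federated optimization under second-order similarity. In *ICLR*, 2023.

D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov, and G. Scutari. Optimal gradient sliding and its application to distributed optimization under similarity. arXiv:2205.15136, 2022.

G. Lan, Z. Li, and Y. Zhou. A unified variance-reduced accelerated gradient method for convex optimization. In *NeurIPS*, 2019.

D. Lin, Y. Han, H. Ye, and Z. Zhang. Stochastic distributed optimization under average second-order similarity: Algorithms and analysis. arXiv:2304.07504, 2023.

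Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

M. Nikdan, A. Zandieh, D. Alistarh, and V. Mirrokni. ECO: Quantized training without full-precision master weights. arXiv:2601.22101, 2026.

A. Paing and A. Jacot. Convex optimization is free when accuracy is expensive. arXiv:2609.35418, 2026.

Y. Peng, Z. Tang, and W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63(5), 2015.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. arXiv:1605.08003, 2016.

K. Zhou, F. Shang, and J. Cheng. A simple stochastic variance reduced algorithm with fast convergence rates. In *ICML*, 2018.
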